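# Instance-Optimal Changepoint Estimation in Dynamic Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a changepoint can be located in a multilayer stochastic block model with unknown communities, separately for each pair of pre- and post-change connectivity matrices. The answer is the reciprocal of an explicit *effective signal strength*, computed from finitely many rooted trees. The lower bound holds for procedures that know all model parameters. One polynomial-time algorithm, which knows neither the matrices nor the community proportions, matches it on every instance, up to a constant factor in the error and in the number of layers. We assume a bounded number of communities of comparable sizes, and connection probabilities of a common order. Otherwise the parameters may depend on the number of nodes in any way, with no condition on sparsity, rank, eigenvalues or recoverability of the communities. The formula shows that the Frobenius norm of the change does not determine the difficulty of the problem. It also shows that changes far below the worst-case threshold can be located in networks where no node can be classified better than by chance.

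## 1 INTRODUCTION

In a sequence of networks on a fixed set of nodes, communities may merge, split, or change the way they interact. How large must such an event be before its time can be estimated, and how accurate can the estimate be?

Two answers are available. For general networks on $n$ nodes, Wang et al. (2021) and Bhattacharyya et al. (2020) found the worst-case detection threshold. Chatterjee, Mukherjee and Sadhukhan (henceforth CMS) showed that community structure can lower the required squared signal by a factor of order $n$, provided almost all nodes can be classified correctly. Neither answer says how hard a given change is. The communities are learned from the same data as the changepoint. Typically some are easy to tell apart, some differ faintly, and some differ on only one side of the change.

This article solves the problem instance by instance. To each pair of connectivity matrices and pair of segment lengths we attach a number $J$, the part of the change per layer that is visible through what can be learned about the nodes. We prove that the optimal localization error is of order $1/J$, up to a constant factor in the segment lengths. We also show that adaptation costs only a constant factor: whatever a procedure designed for one known instance achieves, our algorithm achieves with a constant multiple of the data. As in CMS, we treat a single changepoint and conditionally independent layers.

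## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

Fix an integer $K\ge2$ and $\beta\in(0,1/K]$. Positive constants $c,C$ depend only on $K$ and $\beta$ and may change between occurrences. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the Euclidean or spectral norm.

**Definition 2.1.** Let $\pi$ be a distribution on $[K]$, and let $B_0,B_1$ be symmetric $K\times K$ matrices. Draw labels $z_1,\dots,z_n$ independently from $\pi$. Given the labels, the entries $A^{(t)}_{ij}$, $i<j$, $t\in[T]$, of the observed adjacency matrices are independent Bernoulli variables. Their mean is $B_0(z_i,z_j)$ for $t\le\tau$ and $B_1(z_i,z_j)$ for $t>\tau$. We denote their joint law by $\mathbb P_\tau$, and put $D=B_0-B_1$.

**Assumption 2.2.** For some $\rho>0$ and all $a,b,s$,
$$\pi_a\ge\beta,\qquad \beta\rho\le B_s(a,b)\le\rho\le1-\beta .$$

This assumption is in force throughout. Rows of $B_s$ may coincide. Merges and splits are therefore covered by the lifting device of CMS, in which a label is a nonempty intersection of a pre-change and a post-change community.

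For functions $f,g$ on $[K]$ and a $K\times K$ matrix $G$, we use the conventions
$$\langle f,g\rangle=\sum_a\pi_af(a)g(a),\qquad (Gf)(a)=\sum_bG(a,b)\pi_bf(b).$$

In the next definition, $w_s$ plays the role of the number of layers generated by $B_s$.

**Definition 2.3.** Let $w=(w_0,w_1)\in(0,\infty)^2$ and $w_{\min}=w_0\wedge w_1$.

(i) Put
$$M_s=\sqrt{nw_s/\rho}\;B_s,\qquad r(a,b)=\max_{s,\,k}|M_s(a,k)-M_s(b,k)|.$$
Join labels $a,b$ when $r(a,b)\le1$, and call the connected components *cells*. Let $a^*$ be the least element of the cell of $a$, and set
$$H_s(a,b)=M_s(a,b)-M_s(a^*,b^*).$$
Then $\|H_s\|_\infty\le2K$.

(ii) A *tree* $\mathsf t$ is a finite rooted tree with a cell attached to each vertex and a colour $s\in\{0,1\}$ attached to each edge. Its number of edges is $|\mathsf t|$. If the root carries the cell $\mathcal C$ and is joined to subtrees $\mathsf t_k$ by edges of colours $s_k$, define
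$$f_{\mathsf t}=\mathbf 1_{\mathcal C}\prod_kH_{s_k}f_{\mathsf t_k},$$
where products are pointwise and the empty product is $1$. Let $\mathcal F_l$ be the set of $f_{\mathsf t}$ for trees of depth at most $l$ with at most $K-1$ children per vertex. Put $\mathcal F=\mathcal F_{K-1}$.

(iii) The *effective signal strength* is
$$J(w)=\frac{n^2}{\rho}\,\gamma^2,\qquad \gamma=\max_{f,g\in\mathcal F}|\langle f,Dg\rangle|. \tag{1}$$

When all cells are singletons, $J(w)\asymp n^2\|D\|_F^2/\rho$, which is the information per layer when the labels are known. In general $J(w)$ can be much smaller, or zero.

### 2.2 Our Contributions

1. **A lower bound for every instance** (Theorem 4.1). Two locations at distance $h$ cannot be told apart when $hJ(w)$ is small, where $w$ is a large constant times the segment lengths.

2. **A matching adaptive algorithm** (Theorem 4.2). Let $w$ be a small constant times the segment lengths. Once $w_{\min}J(w)$ is large, the algorithm detects the change and has error $O_P(1/J(w))$, without logarithmic factors.

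3. **Instance optimality** (Corollaries 4.3 and 4.4). The algorithm competes with every procedure on every instance. Away from the jumps of $J$, we obtain a necessary and sufficient condition for consistency and the exact order of the error.

### 2.3 Summary of Related Theoretical Results

For this comparison, let both segments have length of order $T$, and put $\mathcal E=Tn^2\|D\|_F^2/\rho$.

- CMS prove a minimax lower bound at $\mathcal E\asymp1$. Their upper bound needs a community estimator whose error rate is $O(\|D\|_F)$. They construct one under a full-rank condition and a diverging overall degree. They allow $K$ to grow, which we do not.
- Bhattacharjee et al. (2020) obtain rates and limit laws for block models that are dense enough for accurate clustering.
- Wang et al. (2021) and Bhattacharyya et al. (2020) treat general networks and need $\mathcal E\gtrsim n$, the former up to logarithmic factors. For $\mathcal E\ge Cn$, Lemma A.1(a) gives $J\asymp n^2\|D\|_F^2/\rho$. Our main interest is the range $1\ll\mathcal E\ll n$.
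- For two-sample testing, Jin et al. (2024) prove optimality against least favourable alternatives, and Gangrade et al. (2018) study changes of membership in symmetric models.
- Yu et al. (2024) and Bangachev and Bresler (2025) find short lists of subgraph counts that are optimal among constant-degree polynomials for testing against an Erdős–Rényi graph. Here both hypotheses are block models, and the lower bound holds against all tests.

The notion of instance optimality follows Valiant and Valiant (2017). Our lower bound builds on information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) and on $\chi^2$ comparison of channels (Makur and Polyanskiy, 2018). We keep the unerased observations noisy, so that they retain the directions in which the labels can be learned. The reduction to finitely many trees uses an argument of Bochi (2003). It is a quantitative relative of the link between tree counts and colour refinement (Dvořák, 2010).

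## 3 PROPOSED METHODOLOGY

The algorithm receives $K$, $\beta$, and integer cushions $\kappa_0,\kappa_1\ge2K$ with $\kappa_0\le\tau\le T-\kappa_1$. Put $\kappa=\kappa_0\wedge\kappa_1$.

Fix disjoint node sets $R,S,W,V_0,\dots,V_K$, each of size $N=\lfloor n/(K+4)\rfloor$. Let $\ell_s=\lfloor\kappa_s/(2K)\rfloor$. From the first $\kappa_0$ layers ($s=0$) and from the last $\kappa_1$ layers ($s=1$), take $2K$ disjoint batches of $\ell_s$ layers. Let $X^{s,k}$, $k\in[2K]$, be the sums of the adjacency matrices over these batches.

### 3.1 Coarse Classification of the Nodes

For each $s$, take the $R\times S$ block of $X^{s,1}$. Set to zero every row and column whose sum exceeds $50/\beta$ times the average row sum. Let the columns of $U_s\in\mathbb R^{N\times K}$ be the top $K$ right singular vectors of the result. For $i\notin R\cup S$, put
$$x_i^k=\big(\ell_0^{-1/2}X^{0,k}_{iS}U_0,\ \ell_1^{-1/2}X^{1,k}_{iS}U_1\big)\in\mathbb R^{2K}.$$

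We choose centres by a greedy rule in the style of Mettu and Plaxton (2003). For $i\in W$, let $\mathcal N_i$ consist of the $\lceil\beta N/4\rceil$ nodes $j\in W$ with the smallest $\|x_j^1-x_i^1\|$, and let $\varrho_i$ be the largest of these distances. Go through $W$ in order of increasing $\varrho_i$. Make $x_i^1$ a centre if $\mathcal N_i$ is disjoint from the sets $\mathcal N_j$ of all earlier centres. This yields at most $4/\beta$ centres.

Let $\nu_i^k$ be the centre nearest to $x_i^k$, with ties broken by a fixed rule. Let $e_i$ be the one-hot encoding of the tuple $(\nu_i^1,\dots,\nu_i^{2K})$.

### 3.2 Construction of the Node Features

Put $\phi_i=e_i$ for $i\in V_0$. The *parent* of $V_l$ is $V_{l-1}$ for $1\le l\le K-1$, and the parent of $V_K$ is $V_{K-2}$. For $i\in V_l$ with $l\ge1$, define
$$\phi_i=e_i\otimes\bigotimes_{k=1}^{K-1}\Big(1,\ \sum_jX^{0,k}_{ij}\phi_j,\ \sum_jX^{1,k}_{ij}\phi_j\Big), \tag{2}$$
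where $j$ runs over the parent of $V_l$. The *feature space* of $V_l$ is the column space of the matrix with rows $\phi_i$, $i\in V_l$. Its dimension is at most $C$.

### 3.3 Estimation of the Changepoint

Let the columns of $\Phi$ and $\Phi'$ be orthonormal bases of the feature spaces of $V_{K-1}$ and $V_K$. The edges between these two sets have not yet been used. Put
$$Y_t=\Phi^\top A^{(t)}_{V_{K-1}V_K}\Phi'.$$
Let $\hat m_0$ and $\hat m_1$ be the averages of $Y_t$ over the first $\kappa_0$ and the last $\kappa_1$ layers. With the trace inner product, set
$$\hat\tau\in\operatorname*{argmax}_{\kappa_0\le u\le T-\kappa_1}\ \sum_{t=\kappa_0+1}^u\Big\langle Y_t-\frac{\hat m_0+\hat m_1}2,\ \hat m_0-\hat m_1\Big\rangle_F. \tag{3}$$

**Algorithm 1.**

**Input:** $(A^{(t)})_{t\in[T]}$, $K$, $\beta$, $\kappa_0$, $\kappa_1$, and a threshold $C_*$ used only in step 3.

1. Compute the vectors $e_i$ and the features (2).
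2. Output $\hat\tau$ from (3).
3. Declare a change if $\|\hat m_0-\hat m_1\|_F^2>C_*\hat\rho/\kappa$, where $\hat\rho$ is the overall edge density.

For fixed $K$ and $\beta$, the cost is $O(n^2T+n^3)$ operations.

### 3.4 Motivation behind the Estimation Algorithm

Suppose that $f(z_i)$ can be estimated for each node without bias and with bounded variance. Summing these estimates over the neighbours of a node gives such an estimate of $(H_sf)(z_i)$. Multiplying independent estimates handles products. Starting from the cell indicators, these two operations generate the functions $f_{\mathsf t}$.

The coefficients of these estimates depend on the unknown parameters. The algorithm never computes them, because it projects onto a space of bounded dimension that contains all the estimates.

## 4 MAIN RESULTS

Proofs are in the supplementary material.

### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound).** *There are constants $L_0,C_0$, depending only on $K$ and $\beta$, with the following property. If $0\le\tau<\tau+h\le T$, $w_0\ge L_0(\tau+h)$ and $w_1\ge L_0(T-\tau)$, then*
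$$d_{\mathrm{TV}}(\mathbb P_\tau,\mathbb P_{\tau+h})^2\le C_0\,h\Big(J(w)+\frac1{w_{\min}}\Big).$$

The laws $\mathbb P_0$ and $\mathbb P_T$ contain no change, so the theorem limits detection as well as localization.

### 4.2 Upper Bound

**Theorem 4.2 (Upper Bound).** *There is a constant $L_1\ge1$, depending only on $K$ and $\beta$, with the following property. Put $J_-=J(\kappa_0/L_1,\kappa_1/L_1)$. For every $\varepsilon\in(0,1)$ there are $C_*$ and $C_\varepsilon$, depending only on $K,\beta,\varepsilon$, such that the following hold for $n\ge C_\varepsilon$.*

i) (Type-I error bound) *If $B_0=B_1$, a change is declared with probability at most $\varepsilon$.*

ii) (Type-II error bound) *If $\kappa J_-\ge C_\varepsilon$, a change is declared with probability at least $1-\varepsilon$.*

iii) (Localization bound) *If $\kappa J_-\ge C_\varepsilon$, then*
$$\mathbb P_\tau\big(|\hat\tau-\tau|>C_\varepsilon/J_-\big)\le\varepsilon.$$

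### 4.3 Instance Optimality

Together, the two theorems give a statement that does not mention $J$.

**Corollary 4.3.** *For every $\varepsilon\in(0,1)$ there is $\Lambda=\Lambda(K,\beta,\varepsilon)$ such that the following holds for all $n\ge\Lambda$ and all $(\pi,B_0,B_1)$. Suppose that some test distinguishes the locations $\tau$ and $\tau+h$ in a sequence of $T$ layers, with error probabilities summing to at most $1/2$.*

*Consider any sequence with the same $(n,\pi,B_0,B_1)$ and with cushions $\kappa_0\ge\Lambda(\tau+h)$ and $\kappa_1\ge\Lambda(T-\tau)$. Then Algorithm 1 locates its changepoint to within $\Lambda h$ with probability at least $1-\varepsilon$.*

The competing test may know every parameter and use unlimited computation.

**Corollary 4.4.** *Consider a sequence of instances with $n,T\to\infty$, and let $\tau$ range over $[\alpha T,(1-\alpha)T]$ for a fixed $\alpha\in(0,1/2)$. Suppose that, at $w=(T,T)$, each $r(a,b)$ tends to $0$ or to $\infty$. Put $J=J(T,T)$. Then $\tau/T$ has a uniformly consistent estimator if and only if*
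$$TJ\to\infty.$$
*In that case Algorithm 1 has error $O_P(1/J)$. If also $J\to0$, no estimator has error $o_P(1/J)$ uniformly in $\tau$.*

## 5 EXAMPLES

### 5.1 All Changes Involving Two Labels

Let $K=2$, and choose $q$ with $\langle q,1\rangle=0$ and $\langle q,q\rangle=1$. Write
$$B_s(a,b)=p_s+u_s\big(q(a)+q(b)\big)+v_s\,q(a)q(b).$$
Here $p_s$ is the density, $u_s$ the degree imbalance and $v_s$ the assortativity. We have $r(1,2)\asymp\max_s\sqrt{nw_s/\rho}\,(|u_s|+|v_s|)$. Put $\xi=1$ if $r(1,2)>1$, and $\xi=\max_s\sqrt{nw_s/\rho}\,|u_s|$ otherwise. Then
$$J(w)\asymp\frac{n^2}\rho\Big[(p_0-p_1)^2+\xi^2(u_0-u_1)^2+\xi^4(v_0-v_1)^2\Big]. \tag{4}$$
This is immediate when there are two cells. With one cell, $\mathcal F=\{1,H_01,H_11\}$, and $H_s1$ equals $\sqrt{nw_s/\rho}\,u_sq$ plus a bounded constant. So the maximum in (1) is comparable to the maximum over $\{1,\xi q\}$.

*Every intermediate threshold occurs.* In the setting of Corollary 4.4, let only $v$ change, with $\sqrt{nT/\rho}\,|v_s|\to0$ and $\xi=n^{-\chi/4}$ for some $\chi\in(0,1)$. Consistent estimation is possible exactly when $\mathcal E\gg n^{\chi}$. The localization rate $1/J$ is $n^\chi$ times the rate with known labels.

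*Merges and splits differ.* Let $p_0=p_1$ and $u_0=u_1=0$, and let the change occur $\kappa\ll T$ layers before the end. Suppose $n\kappa v^2/\rho\to0$ and $nTv^2/\rho\to\infty$. A merge, $(v_0,v_1)=(v,0)$, has $J\asymp n^2v^2/\rho$ and is as easy as with known labels. A split, $(v_0,v_1)=(0,v)$, has $J=0$ and cannot be detected.

*Remark 5.1.* Take $\pi$ uniform, $p_s=\rho/2$, $u_s=v_0=0$, $v_1=\rho n^{-1/3}$ and $nT\rho=n^{1/2}$, with both segments of length of order $T$. Then $\mathcal E\asymp n^{5/6}$ and, in the notation of CMS, $Td\lambda\asymp n^{1/6}$. Yet $J=0$, so consistent estimation is impossible. The two summary conditions in Section 2.2 of CMS are thus not sufficient on their own. The further hypotheses of their Proposition 4.5 exclude this example.

### 5.2 A Change Seen Only through High-Order Features

Let $\pi$ be uniform on $[K]$ and $x(a)=a$. Let $q$ be a unit vector orthogonal to $1,x,\dots,x^{K-2}$. For small $\delta,\eta>0$, take
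$$B_0(a,b)=\tfrac\rho2\big(1+\delta(a+b)\big),\qquad B_1(a,b)=B_0(a,b)+\eta\rho\,q(a)q(b).$$
Let $w=(T,T)$, and suppose $\sigma:=\delta\sqrt{nT\rho}\to0$ and $\eta\sqrt{nT\rho}\to0$. There is one cell.

Functions of the form $\sum_{k<K}c_k\sigma^kx^k$ with $c_k=O(1)$ keep this form under products and under $H_0,H_1$. Hence $\langle q,f\rangle=O(\sigma^{K-1})$ on $\mathcal F$, and the star $(H_01)^{K-1}$ attains this order. Therefore
$$J\asymp n^2\rho\,\eta^2\sigma^{4(K-1)}.$$
Trees with at most $K-2$ children per vertex give polynomials of degree at most $K-2$, which are orthogonal to $q$. So the number of children in Definition 2.3 cannot be reduced.

Proposition A.3, applied to $G(a,b)=g(a)$ with $\langle g,1\rangle=0$, shows that the posterior law of each label converges to its prior. Nevertheless the changepoint is consistently estimable whenever $\mathcal E\gg\sigma^{-4(K-1)}$.

## 6 FUTURE DIRECTIONS

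Our constants, including the dimension of the features, grow very quickly with $K$. Algorithm 1 establishes what is possible, and a practical version would have to select among the features. When some $r(a,b)$ is of order one, $J$ can jump, and we locate the jump only up to a constant factor in the number of layers. Communities of size $o(n)$, connection probabilities of different orders, and adaptation to unknown cushions are not treated here.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30(3).

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4).

Bangachev, K. and Bresler, G. (2025). Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.

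Bhattacharjee, M., Banerjee, M., and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21.

Bhattacharyya, S., Chatterjee, S., and Mukherjee, S. S. (2020). Consistent detection and optimal localization of all detectable change points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.

Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368.

Chatterjee, S., Mukherjee, S. S., and Sadhukhan, T. (CMS). Changepoint estimation in sparse dynamic stochastic block models under near-optimal signal strength.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4).

Gangrade, A., Venkatesh, P., Nazer, B., and Saligrama, V. (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

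Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6.

Jin, J., Ke, Z. T., Luo, S., and Ma, Y. (2024). Optimal network pairwise comparison. arXiv:2408.06987.

Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51(3).

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8).

Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing*, 32(3).

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2(1).

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1).

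Wang, D., Yu, Y., and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49(1).

Yu, X., Zadik, I., and Zhang, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. *Conference on Learning Theory*.

---

## Supplementary Material

## A PROOFS OF THE MAIN RESULTS

The lemmas stated in this section are proved in Section B. We start with two properties of Definition 2.3.

**Lemma A.1.** (a) $\|D\|_\infty\le C\gamma+C\sqrt{\rho/(nw_{\min})}$.

(b) *If $w\le w'$ coordinatewise, then $J(w)\le CJ(w')$.*

### A.1 Proof of the Lower Bound

Let $\mathcal D(n_0,n_1)$ denote $n_0$ layers generated by $B_0$ and $n_1$ layers generated by $B_1$, all with the same labels. The first step reduces localization to predicting the change at a single pair of nodes.

**Lemma A.2.** *With $\mathcal D=\mathcal D(\tau+h,T-\tau)$,*
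$$d_{\mathrm{TV}}(\mathbb P_\tau,\mathbb P_{\tau+h})^2\le\frac{hn^2}{2\beta^2\rho}\,\mathbb E\Big[\mathbb E\big[D(z_1,z_2)\mid\mathcal D\big]^2\Big].$$

The second step bounds what can be predicted.

**Proposition A.3.** *There is $L_0=L_0(K,\beta)$ with the following property. If $n_s\ge1$ and $w_s\ge L_0n_s$ for $s=0,1$, then for every $K\times K$ matrix $G$,*
$$\mathbb E\Big[\mathbb E\big[G(z_1,z_2)\mid\mathcal D(n_0,n_1)\big]^2\Big]\le C\max_{f,g\in\mathcal F}\langle f,Gg\rangle^2+\frac Cn\|G\|_\infty^2 .$$

It is proved in Section A.4.

*Proof of Theorem 4.1.* By Proposition A.3 and Lemma A.1(a), the expectation in Lemma A.2 is at most $C\gamma^2+C\rho/(n^2w_{\min})$. Multiply by $hn^2/(2\beta^2\rho)$. ∎

### A.2 Proof of the Upper Bound

For the upper bound, all objects of Definition 2.3 are taken at $w=(\kappa_0,\kappa_1)/L_1$. Probabilistic orders are uniform over instances. Thus $Z=O_P(x)$ means that for each $\varepsilon$ there is $C'=C'(K,\beta,\varepsilon)$ with $\mathbb P(|Z|>C'x)\le\varepsilon$ whenever $n\ge C'$. "With high probability" is also meant uniformly as $n\to\infty$.

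**Proposition A.4.** *If $L_1$ is large enough, the following holds for $0\le l\le K-1$ and $f\in\mathcal F_l$. The feature space of $V_l$ contains a random vector $y$ such that*
$$\|y\|^2=O_P(N),\qquad\|\hat f-f\|_\infty=O_P(n^{-1/2}),\qquad\text{where }\hat f(a)=\frac1{N\pi_a}\sum_{i:\,z_i=a}y_i .$$
*The statement for $l=K-1$ also holds with $V_K$ in place of $V_{K-1}$.*

It is proved in Section A.5.

Let $\mathcal H$ be generated by all labels and all edges other than those between $V_{K-1}$ and $V_K$. Given $\mathcal H$, the $Y_t$ are independent. They have a common mean $m_0$ for $t\le\tau$ and a common mean $m_1$ for $t>\tau$. Since $\Phi,\Phi'$ have orthonormal columns and bounded rank, for every matrix $Q$,
$$\operatorname{Var}\big(\langle Y_t,Q\rangle_F\mid\mathcal H\big)\le\rho\|Q\|_F^2,\qquad \mathbb E\big[\|\hat m_s-m_s\|_F^2\mid\mathcal H\big]\le C\rho/\kappa. \tag{5}$$
Put $\Delta=\|m_0-m_1\|_F$.

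*Proof of the localization bound of Theorem 4.2.* Let $f,g$ attain the maximum in (1). Let $y\in\mathbb R^{V_{K-1}}$ and $y'\in\mathbb R^{V_K}$ be the corresponding vectors from Proposition A.4. They lie in the feature spaces, so
$$\Delta\ge\frac{\big|\sum_{i,j}y_iD(z_i,z_j)y'_j\big|}{\|y\|\,\|y'\|}=\frac{N^2|\langle\hat f,D\hat g\rangle|}{\|y\|\,\|y'\|}.$$
The functions $f,g$ are bounded by $C$. Hence Lemma A.1(a) gives
$$|\langle\hat f,D\hat g\rangle-\langle f,Dg\rangle|=O_P(n^{-1/2})\|D\|_\infty=\gamma\cdot O_P\big(n^{-1/2}+(\kappa J_-)^{-1/2}\big).$$
So there is $c_\varepsilon>0$ such that, when $n$ and $\kappa J_-$ are large enough,
$$\Delta^2\ge c_\varepsilon\rho J_- \tag{6}$$
with probability at least $1-\varepsilon/4$. By (5), the event
$$\max_s\|\hat m_s-m_s\|_F\le\Delta/10 \tag{7}$$
fails with conditional probability at most $C\rho/(\kappa\Delta^2)$. On (6), this is at most $\varepsilon/4$ for large $C_\varepsilon$.

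Now condition on $\mathcal H,\hat m_0,\hat m_1$, and assume (6) and (7). Divide the summands in (3) by $\|\hat m_0-\hat m_1\|_F$, which is at least $0.8\Delta$. They are then independent with variance at most $\rho$. Their means are at least $0.4\Delta-0.1\Delta>\Delta/4$ for $t\le\tau$, and less than $-\Delta/4$ for $t>\tau$.

If $|\hat\tau-\tau|\ge h$, then for some $k\ge h$ the centred sum of the $k$ terms immediately to one side of $\tau$ has absolute value at least $k\Delta/4$. For partial sums $\Sigma_k$ of independent centred variables with variances at most $\rho$, the inequality of Hájek and Rényi (1955) gives
$$\mathbb P\Big(\max_{k\ge h}|\Sigma_k|/k\ge x\Big)\le\frac{2\rho}{hx^2}.$$
So $|\hat\tau-\tau|\ge h$ has conditional probability at most $64\rho/(h\Delta^2)\le64/(c_\varepsilon hJ_-)$. Take $h$ to be the least integer greater than $C_\varepsilon/J_-$, with $C_\varepsilon$ large. ∎

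*Proof of the type-I and type-II error bounds of Theorem 4.2.* Given the labels, the total number of edges is a sum of independent Bernoulli variables with mean $\mu\ge\beta\rho T\binom n2$. For $\eta\le1/2$, it lies in $(0,\eta\mu)$ with probability at most $4\eta$. Indeed, the interval contains no integer if $\mu\le1/\eta$, and Chebyshev's inequality applies otherwise. Thus $\mathbb P(0<\hat\rho<\eta\beta\rho)\le4\eta$.

If $B_0=B_1$, then $\|\hat m_0-\hat m_1\|_F^2=O_P(\rho/\kappa)$ by (5), and this statistic vanishes when $\hat\rho=0$. A large $C_*$ therefore gives i).

For ii), on (6) and (7) the statistic is at least $0.64\,c_\varepsilon\rho J_-$. By Markov's inequality, $\hat\rho\le2\rho/\varepsilon$ with probability at least $1-\varepsilon/2$. It remains to enlarge $C_\varepsilon$. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 4.3.* Put $L=\max(L_0,8C_0)$ and $w=L\cdot(\tau+h,T-\tau)$, so that $w_{\min}\ge Lh$. The test forces $d_{\mathrm{TV}}\ge1/2$. Theorem 4.1 then gives $1/4\le C_0hJ(w)+1/8$. For $\Lambda\ge LL_1$, Lemma A.1(b) yields $J_-\ge c/h$, with $c$ independent of $\Lambda$. Since $\kappa\ge\Lambda h$, we get $\kappa J_-\ge c\Lambda$. Apply Theorem 4.2 with $\Lambda$ large. ∎

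*Proof of Corollary 4.4.* For $\lambda$ in a compact subset of $(0,\infty)$, the cells at $(\lambda T,\lambda T)$ are eventually those at $(T,T)$. Each $f_{\mathsf t}$ is then multiplied by $\lambda^{|\mathsf t|/2}$, so $J(\lambda T,\lambda T)\asymp J$. Theorem 4.2 with $\kappa_0=\kappa_1=\lfloor\alpha T\rfloor$ gives the positive statements.

Theorem 4.1 gives $d_{\mathrm{TV}}(\mathbb P_\tau,\mathbb P_{\tau+h})^2\le Ch(J+1/T)$. Take $\tau=\lceil\alpha T\rceil$ and $h=\lfloor\eta\min(T,1/J)\rfloor$, with $\eta>0$ small and fixed. Both locations are admissible, and the distance is at most $1/2$. Every estimator therefore errs by at least $h/2$ with probability at least $1/4$ at one of them. This proves both negative statements. ∎

### A.4 Proof of Proposition A.3

We need the fact that trees of any size are controlled by $\mathcal F$, uniformly in the parameters.

**Lemma A.5.** *For every linear functional $\Psi$ on $\mathbb R^K$ and every tree $\mathsf t$,*
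$$|\Psi(f_{\mathsf t})|\le C^{|\mathsf t|}\max_{f\in\mathcal F}|\Psi(f)|.$$

*Proof of Proposition A.3.* Put $\zeta=G(z_1,z_2)$ and $\gamma_G=\max_{f,g\in\mathcal F}|\langle f,Gg\rangle|$. Reveal the cell of every node. This can only increase the mean square of the conditional expectation of $\zeta$.

**Step 1: replacing the observations.** Let $Y$ be one observed entry, on the pair $\{i,j\}$ in a layer generated by $B_s$. Replace it by a variable $Y'$ defined as follows. With probability $1-p_s$ it is erased, where
$$p_s=\frac{16K^2}{\beta^2nw_s}.$$
Otherwise it is a sign with mean $H_s(z_i,z_j)/(4K)\in[-\frac12,\frac12]$. We have $p_s\le1$ for large $L_0$.

Let $\mathcal O$ consist of the cells and all other observations, whether or not they have already been replaced. For any two-valued $Y$,
$$\mathbb E\big[\mathbb E[\zeta\mid\mathcal O,Y]^2\mid\mathcal O\big]=\mathbb E[\zeta\mid\mathcal O]^2+\frac{\operatorname{Cov}(\zeta,Y\mid\mathcal O)^2}{\operatorname{Var}(Y\mid\mathcal O)}.$$
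Write $\omega=\operatorname{Cov}(\zeta,B_s(z_i,z_j)\mid\mathcal O)$. The observations are independent given the labels, and the original $Y$ has conditional variance at least $\beta^2\rho$. So its gain, the last term above, is at most $\omega^2/(\beta^2\rho)$.

Given $\mathcal O$, the difference $H_s(z_i,z_j)-M_s(z_i,z_j)$ is constant. A sign has variance at most one. So the gain from $Y'$ is at least
$$p_s\,\frac{nw_s}{16K^2\rho}\,\omega^2=\frac{\omega^2}{\beta^2\rho}.$$
Thus no replacement decreases the quantity to be bounded. Replace all entries, one at a time.

**Step 2: the unerased graph.** The unerased observations form a coloured multigraph that is independent of the labels. Its edges appear independently. Their expected number on any pair is at most $\eta/n$, where $\eta=32K^2/(\beta^2L_0)$. We take $\eta\le1/2$.

Call the multigraph *bad* if nodes 1 and 2 are connected, or if the component of either contains a cycle. Two parallel edges count as a cycle. In the second case there is a path of $k\ge1$ edges from that node, with one further edge from its end to an earlier vertex. Hence
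$$\mathbb P(\text{bad})\le\sum_{k\ge1}n^{k-1}(\eta/n)^k+2\sum_{k\ge1}kn^k(\eta/n)^{k+1}\le C/n.$$
This event contributes at most $C\|G\|_\infty^2/n$.

Otherwise the two components are disjoint trees. There are at most $4^j$ rooted plane trees with $j$ edges. So the probability that the components are disjoint trees with $k$ edges in total is at most $(k+1)(4\eta)^k$.

**Step 3: the posterior on two trees.** Suppose there are $k$ edges $e=\{i,j\}$, with colours $s_e$ and observed signs $\epsilon_e$. Let $\mathbb E'$ denote expectation over independent labels, each drawn from $\pi$ conditioned on its revealed cell. The posterior mean of $\zeta$ is
$$\frac{\mathbb E'\big[\zeta\prod_e\big(1+\epsilon_eH_{s_e}(z_i,z_j)/(4K)\big)\big]}{\mathbb E'\big[\prod_e\big(1+\epsilon_eH_{s_e}(z_i,z_j)/(4K)\big)\big]}.$$
The denominator is at least $2^{-k}$.

Expand the numerator over the $2^k$ subsets of the edges. For a given subset, each component containing neither node 1 nor node 2 contributes a factor of modulus at most one. Let $\mathsf t,\mathsf t'$ be the components rooted at 1 and 2. They have at most $k+2$ vertices in total, and each cell has probability at least $\beta$. So their contribution has modulus at most
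$$\beta^{-(k+2)}|\langle f_{\mathsf t},Gf_{\mathsf t'}\rangle|\le\beta^{-(k+2)}C^k\gamma_G,$$
by Lemma A.5 applied to each argument in turn.

The posterior mean is therefore at most $C_1^{k+1}\gamma_G$ in modulus, where $C_1$ does not depend on $L_0$. Choose $L_0$ so that $4\eta C_1^2\le1/2$. Then
$$\sum_{k\ge0}(k+1)(4\eta)^kC_1^{2k+2}\gamma_G^2\le C\gamma_G^2 .\qquad∎$$

### A.5 Proof of Proposition A.4

Let $\mathcal G_{-1}$ be generated by the labels and edges within $R\cup S\cup W$. Define $\mathcal G_l$ in the same way with $V_0,\dots,V_l$ added. For a cell $\mathcal C$, let $a_{\mathcal C}$ be its least element and put $r_a=r(a,a_{\mathcal C})$.

The coarse classification may be wrong on a constant fraction of the nodes. The next lemma removes its bias exactly, with a second moment that decays in the distance from the cell.

**Lemma A.6.** *If $L_1$ is large enough, the following holds on an event $\Omega\in\mathcal G_{-1}$ of high probability. For each cell $\mathcal C$ there is a $\mathcal G_{-1}$-measurable vector $\theta$ such that, for $i\in V_0\cup\dots\cup V_K$, the variable $\psi_i=\theta^\top e_i$ satisfies*
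$$\mathbb E[\psi_i\mid\mathcal G_{-1},z_i=a]=\mathbf 1_{\mathcal C}(a),\qquad\mathbb E[\psi_i^2\mid\mathcal G_{-1},z_i=a]\le C(1+r_a)^{-2K}.$$

*Proof of Proposition A.4.* We work on $\Omega$ and construct $\mathcal G_l$-measurable vectors by induction on $l$. Write $f=\mathbf 1_{\mathcal C}\prod_{k=1}^mH_{s_k}g_k$, with $m\le K-1$ and $g_k\in\mathcal F_{l-1}$. For $l=0$ we have $m=0$.

Let $y^k$ and $\hat g_k$ be given by the induction hypothesis. Put $Z=1+\sum_k\|y^k\|^2/N$, so that $Z=O_P(1)$. By the Cauchy–Schwarz inequality, $\|\hat g_k\|_\infty\le\sqrt Z/\beta$.

For $i\in V_l$ and $s=s_k$, define
$$u_i^k=\frac{\sqrt{nw_s/\rho}}{N\ell_s}\sum_{j\in V_{l-1}}X^{s,k}_{ij}y_j^k-(M_s\hat g_k)(a_{\mathcal C})+(H_s\hat g_k)(a_{\mathcal C}),$$
and put $y_i=\psi_i\prod_{k=1}^mu_i^k$. By (2), $y_i$ is a linear function of $\phi_i$ with coefficients that do not depend on $i$. So $y$ lies in the feature space.

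Condition on $\mathcal G_{l-1}$ and $z_i=a$. The variables $\psi_i,u_i^1,\dots,u_i^m$ use disjoint sets of entries, so they are independent. The first term of $u_i^k$ has mean $(M_s\hat g_k)(a)$. Since $w_s\le4K\ell_s$, its variance is at most
$$\frac{nw_s}{N^2\ell_s}\|y^k\|^2\le CZ.$$

For every $a$, the mean of $u_i^k$ is at most $(r_a+2K)\|\hat g_k\|_\infty$ in modulus. For $a\in\mathcal C$ it equals $(H_s\hat g_k)(a)$, because then
$$M_s(a,\cdot)-M_s(a_{\mathcal C},\cdot)=H_s(a,\cdot)-H_s(a_{\mathcal C},\cdot).$$
Lemma A.6 now gives
$$\mathbb E[y_i\mid\mathcal G_{l-1},z_i=a]=\mathbf 1_{\mathcal C}(a)\prod_k(H_{s_k}\hat g_k)(a)=f(a)+O_P(n^{-1/2}),$$
$$\mathbb E[y_i^2\mid\mathcal G_{l-1},z_i=a]\le C(1+r_a)^{2m-2K}Z^m\le CZ^m.$$

Given $\mathcal G_{l-1}$, the pairs $(z_i,y_i)$, $i\in V_l$, are i.i.d. Markov's inequality gives the bound on $\|y\|^2$, and Chebyshev's inequality gives the bound on $\hat f-f$. The set $V_K$ has the same parent as $V_{K-1}$, so the same argument applies to it. ∎

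## B PROOFS OF VARIOUS LEMMAS

*Proof of Lemma A.1.* (a) On a product of cells $\mathcal C\times\mathcal C'$, the entries of $D$ lie within $4K\sqrt{\rho/(nw_{\min})}$ of $D(a^*,b^*)$. Their weighted average is $\langle\mathbf 1_{\mathcal C},D\mathbf 1_{\mathcal C'}\rangle/(\pi(\mathcal C)\pi(\mathcal C'))$, which has modulus at most $\gamma/\beta^2$.

(b) Mark the objects defined at $w'$ with primes. The cells at $w'$ refine those at $w$. If $a'$ is the least element of the finer cell of $a$, then
$$H_s(a,b)=\sqrt{w_s/w_s'}\,H'_s(a,b)+H_s(a',b').$$
So on each finer cell, $H_sg$ equals $\sqrt{w_s/w'_s}\,H'_sg$ plus a constant of modulus at most $2K\|g\|_\infty$. Write $\mathbf 1_{\mathcal C}$ as a sum of indicators of finer cells, and expand the product defining $f_{\mathsf t}$. By induction on $l$, each member of $\mathcal F_l$ is a linear combination of members of $\mathcal F'_l$ with coefficients of total modulus at most $C$. Hence $\gamma\le C\gamma'$. ∎

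*Proof of Lemma A.2.* Draw the layers from $\mathbb P_{\tau+h}$. For each $t\in(\tau,\tau+h]$, add a layer $\tilde A^{(t)}$ generated by $B_1$ with the same labels. The enlarged data set is $\mathcal D$; call its law $\mathbb Q_+$. Let $\mathbb Q_-$ be its law after each $A^{(t)}$ in this range is exchanged with $\tilde A^{(t)}$. Deleting the added layers maps $\mathbb Q_+$ to $\mathbb P_{\tau+h}$ and $\mathbb Q_-$ to $\mathbb P_\tau$.

For each of the $h\binom n2$ indices $e=(t,i,j)$, put $\Sigma_e=A_e+\tilde A_e$ and $\Xi_e=A_e-\tilde A_e$. Note that $\Xi_e=0$ unless $\Sigma_e=1$. Obtain $\mathbb Q_\circ$ from $\mathbb Q_+$ by replacing the nonzero $\Xi_e$ with independent fair signs. This law is invariant under the exchange. By the triangle and Pinsker inequalities,
$$d_{\mathrm{TV}}(\mathbb P_\tau,\mathbb P_{\tau+h})^2\le4\,d_{\mathrm{TV}}(\mathbb Q_+,\mathbb Q_\circ)^2\le2\,\mathrm{KL}(\mathbb Q_+\,\|\,\mathbb Q_\circ).$$

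Apply the chain rule. First reveal the layers outside $(\tau,\tau+h]$ and all $\Sigma_e$, which have the same joint law under both measures. Then reveal the $\Xi_e$ one at a time.

Let $\mathcal P_e$ be everything revealed before $\Xi_e$, except for $\Sigma_e$. Under $\mathbb Q_+$, the pair $(A_e,\tilde A_e)$ is independent of $\mathcal P_e$ given the labels. Thus
$$q_e:=\mathbb Q_+(\Sigma_e=1\mid\mathcal P_e)\ge2\beta^2\rho,\qquad \mathbb E[\Xi_e\mid\mathcal P_e]=\mathbb E[D(z_i,z_j)\mid\mathcal P_e]=:\delta_e .$$
Given $\mathcal P_e$ and $\Sigma_e=1$, the sign $\Xi_e$ has mean $\delta_e/q_e$. Its divergence from a fair sign is at most $(\delta_e/q_e)^2$. So step $e$ contributes at most
$$\mathbb E[\delta_e^2/q_e]\le\frac1{2\beta^2\rho}\,\mathbb E\Big[\mathbb E[D(z_1,z_2)\mid\mathcal D]^2\Big],$$
by Jensen's inequality and exchangeability of the nodes. Sum over $e$. ∎

*Proof of Lemma A.5.* Let $\lambda\ge1$ be a constant to be chosen. Put $g_{\mathsf t}=(2K\lambda)^{-|\mathsf t|}f_{\mathsf t}$, so that $\|g_{\mathsf t}\|_\infty\le\lambda^{-|\mathsf t|}$. The closed absolutely convex hull of all the $g_{\mathsf t}$ is the unit ball of a norm $\|\cdot\|_*$ on their span $E$.

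Consider the linear maps
$$g\mapsto\frac{g_{\mathsf u}\cdot H_sg}{2K\lambda}\quad(\text{any tree }\mathsf u,\ s\in\{0,1\}),\qquad\qquad g\mapsto g_{\mathsf u}\cdot g\quad(|\mathsf u|\ge1).$$
A map of the first kind attaches a tree below the root of $\mathsf u$. A map of the second kind identifies two roots, and gives zero if their cells differ. So each map preserves $E$ and has operator norm at most $1$ for $\|\cdot\|_*$. Each also has operator norm at most $1/\lambda$ for $\|\cdot\|_\infty$.

We claim that a product of $K$ such maps has $\|\cdot\|_*$-norm at most $C/\lambda$, with $C$ independent of $\lambda$. The argument is that of Bochi (2003, Lemma 2). By John's theorem, each of the two norms is within a factor $\sqrt K$ of a Euclidean norm on $E$. Take a basis that is orthonormal for the first Euclidean norm and orthogonal for the second, with lengths $\sigma_i$ in the second. In this basis each map $O$ satisfies
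$$|O_{ij}|\le\sqrt K,\qquad|O_{ij}|\le\frac{\sqrt K}{\lambda}\,\frac{\sigma_j}{\sigma_i}.$$
An entry of the product is a sum of at most $K^{K-1}$ terms $O^1_{i_0i_1}\cdots O^K_{i_{K-1}i_K}$. Since $\dim E\le K$, we cannot have $\sigma_{i_0}<\dots<\sigma_{i_K}$. So each term has a factor of modulus at most $\sqrt K/\lambda$, which proves the claim. Fix $\lambda$ so that $C/\lambda\le1/2$.

Call $\mathsf t$ *large* if it has depth at least $K$ or has a vertex with at least $K$ children. In either case $g_{\mathsf t}$ is obtained by applying at least $K$ of the maps to some $g_{\mathsf t'}$. Hence $\|g_{\mathsf t}\|_*\le1/2$.

The dual norm of $\Psi$ on $E$ is $\Theta=\sup_{\mathsf t}|\Psi(g_{\mathsf t})|<\infty$. Large trees give values at most $\Theta/2$, so the supremum is attained among the finitely many other trees. Thus $\Theta\le\max_{f\in\mathcal F}|\Psi(f)|$. Finally, $|\Psi(f_{\mathsf t})|\le(2K\lambda)^{|\mathsf t|}\Theta$. ∎

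The proof of Lemma A.6 uses a spectral estimate that needs no eigenvalue gap.

**Lemma B.1.** *Fix $s$, and put $d=N\ell_s\rho$ and $P=(\ell_sB_s(z_i,z_j))_{i\in R,j\in S}$. With high probability,*
$$\|P(I-U_sU_s^\top)\|\le C\sqrt d.$$

*Proof.* We use two published results.

- **Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13).** Let $Z$ be a symmetric $m\times m$ matrix with independent centred entries on and above the diagonal. Suppose they are bounded by $u$, and the variances in each row sum to at most $\sigma^2$. Then $\mathbb P(\|Z\|\ge5\sigma+x)\le me^{-cx^2/u^2}$ for all $x\ge0$, with $c$ absolute.
- **Le et al. (2017, Theorem 2.1).** Let $A$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and put $d_0=m\max p_{ij}$. With probability at least $1-1/m$, the following holds. Delete the edges at any set of at most $10m/d_0$ vertices. The resulting matrix $A'$, with maximal degree $d'$, satisfies $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$, with $C$ absolute.

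We apply both to the bipartite graph on $R\cup S$, conditionally on the labels. If $d\le1/\beta$, the claim follows from $\|P\|\le d$. So assume $d>1/\beta$.

Let $X$ be the $R\times S$ block of $X^{s,1}$, and let $X'$ be its trimmed version. Since $P$ has rank at most $K$,
$$\|P(I-U_sU_s^\top)\|\le\|P-X'\|+\sigma_{K+1}(X')\le2\|X'-P\|.$$
By Chebyshev's inequality, the average row sum lies in $[\beta d/2,2d]$ with high probability. The trimming level then lies in $[25d,100d/\beta]$. The entries of $X$ are binomial with means at most $v=d/N$.

**Case 1: $d\ge\log^3N$.** By Chernoff's bound, nothing is trimmed with high probability. By Bernstein's inequality, each entry of $X-P$ exceeds $u=C(\sqrt{v\log N}+\log N)$ in modulus with probability at most $N^{-4}$. Truncating at $u$ changes no entry with high probability, and moves each mean by at most $\sqrt v/N^2$. After recentring, the first result gives, with high probability,
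$$\|X-P\|\le C\big(\sqrt d+u\sqrt{\log N}\big)\le C\sqrt d.$$

**Case 2: $d<\log^3N$.** Let $X^\flat=X\wedge1$ entrywise. Except with probability $O(N^2v^3+N^3v^4)=o(1)$, no entry of $X$ exceeds 2 and no row or column contains two entries equal to 2. Then $X-X^\flat$ has norm at most one, also after trimming. Moreover, $\|P-\mathbb EX^\flat\|\le Nv^2\le1$ for large $N$.

Every trimmed vertex has degree at least $24d$ in $X^\flat$. A set of $k=\lceil N/d\rceil$ such vertices meets at least $12kd$ edges, whereas a fixed set of $k$ vertices meets at most $kd$ edges in expectation. By Chernoff's bound and a union bound, such a set exists with probability at most $2^{2N}2^{-12N}$. So at most $N/d$ vertices are trimmed.

The second result applies with $m=2N$, $d_0\le2d$ and $d'\le100d/\beta$. It gives $\|X'-P\|\le C\sqrt d$. ∎

*Proof of Lemma A.6.* The constants $c,C$ in this proof do not depend on $L_1$. With high probability, Lemma B.1 holds for both $s$, and each label occurs at least $\beta N/2$ times in each of $R$ and $S$. Condition on the labels and edges within $R\cup S$, and assume these events.

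Given $z_i=a$, the vectors $x_i^k$, $k\in[2K]$, are i.i.d. Their mean is
$$\mu_a=\big(\sqrt{\ell_s}\,(B_s(a,z_j))_{j\in S}\,U_s\big)_{s=0,1},$$
and $\mathbb E\|x_i^k-\mu_a\|^2\le2K\rho$.

**Step 1: separation of the means.** Let $v=\sqrt{\ell_s}\,(B_s(a,z_j)-B_s(b,z_j))_{j\in S}$. Then
$$\|v\|\ge\sqrt{\beta N\ell_s/2}\,\max_k|B_s(a,k)-B_s(b,k)|.$$
Each row of $P$ is repeated at least $\beta N/2$ times, so Lemma B.1 gives $\|v(I-U_sU_s^\top)\|\le C\sqrt\rho$. Since $N\ell_s\ge cL_1nw_s$, we obtain
$$\|\mu_a-\mu_b\|\ge\sqrt\rho\,\big(c\sqrt{L_1}\,r(a,b)-C\big). \tag{8}$$

**Step 2: the centres.** Put $\varrho=\sqrt{4K\rho}$. By Markov's inequality, each $x_i^1$, $i\in W$, lies within $\varrho$ of $\mu_a$ with probability at least $\beta/2$. With high probability, for every $a$, at least $\lceil\beta N/4\rceil$ of them do. Let $\Omega$ be the intersection of this event with the earlier ones.

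Any such point has $\varrho_i\le2\varrho$. Either it becomes a centre, or $\mathcal N_i$ meets the set of an earlier centre, which is then within $4\varrho$ of it. So on $\Omega$ every $\mu_a$ has a centre within distance $5\varrho$.

For the analysis, assign to each centre $\nu$ a label $b(\nu)$ minimizing $\|\nu-\mu_b\|$. If $z_i=a$ and $b=b(\nu_i^k)$, then
$$\|\mu_a-\mu_b\|\le2\|\mu_a-\nu_i^k\|\le4\|x_i^k-\mu_a\|+10\varrho.$$
If $a$ and $b$ lie in different cells, then $r(a,b)>1$. For large $L_1$, (8) and Chebyshev's inequality give
$$\mathbb P\big(b(\nu_i^k)=b\mid\mathcal G_{-1},z_i=a\big)\le\frac{C}{L_1\,r(a,b)^2}.$$

Fix a cell $\mathcal C$. Let $I_i^k=\mathbf 1\{b(\nu_i^k)\in\mathcal C\}$, and let $p_a$ be its mean given $\mathcal G_{-1}$ and $z_i=a$. For $a\notin\mathcal C$ and $b\in\mathcal C$ we have $1<r_a\le Kr(a,b)$. So for large $L_1$,
$$p_a\ge\tfrac34\quad(a\in\mathcal C),\qquad\qquad p_a\le(1+r_a)^{-2}\le\tfrac14\quad(a\notin\mathcal C).$$

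**Step 3: removing the bias.** Fix a smooth function $F$ on $[0,1]$ that vanishes on $[0,\frac14]$ and equals $p^{-K}$ on $[\frac34,1]$. Let $\sum_{j<K}q_jp^j$ be the polynomial of least degree that interpolates $F$ at the distinct values among the $p_a$. Divided differences of order $j$ are bounded by $\sup|F^{(j)}|/j!$. So Newton's formula gives $|q_j|\le C$, however close the $p_a$ are to one another. Set
$$\psi_i=\sum_{j<K}q_j\prod_{k=1}^{K+j}I_i^k .$$
This is a function of $(\nu_i^1,\dots,\nu_i^{2K})$, hence linear in $e_i$. Given $\mathcal G_{-1}$ and $z_i=a$, its mean is $p_a^KF(p_a)=\mathbf 1_{\mathcal C}(a)$.

It is bounded by $C$ and vanishes unless $I_i^1=\dots=I_i^K=1$. So its conditional second moment is at most $Cp_a^K$. This is the required bound for $a\notin\mathcal C$. For $a\in\mathcal C$, the bound holds because $r_a\le K$. ∎
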